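\documentclass[onecolumn,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{float}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Exponential advantage of POVM-based shadow tomography over random unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows can be generated by random unitaries followed by a projective measurement or, as proposed by Acharya, Saha and Sengupta, by a fixed informationally complete POVM on each qubit. In this paper, we show that the second method can be exponentially more powerful. There is an $n$-qubit observable that the tetrahedral POVM estimates from a constant number of copies, while adaptive single-qubit projective measurements need $2^{\Omega(n)}$ copies even if the observable is known in advance. Entangling gates do not remove the gap. Ancilla-free circuits of depth $D$ on a line need $2^{\Omega(n/D)}/\mathrm{poly}(n)$ copies, and with arbitrary unitaries on blocks of $k\le c\sqrt n$ qubits the cost is $2^{\Theta(n/k)}$. We also determine exactly when one local measurement can replace another in shadow tomography. If its single-site Fisher information is at least as large at every state, it is as good for every observable, up to a universal constant. Otherwise it is exponentially worse for some observable. It follows that no POVM is best, that every minimal informationally complete rank-one POVM has an exponential advantage over local random unitaries, and that the depolarized tetrahedral POVM keeps this advantage precisely when its visibility exceeds $\sqrt3/2$.
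\end{abstract}

\maketitle

\section{Introduction}

A full description of an $n$-qubit state takes exponentially many measurements to obtain, but an experiment usually calls for only a list of expectation values. Shadow tomography \cite{Aaronson} aims directly at that list. In the classical shadows protocol of Huang, Kueng and Preskill \cite{HKP}, each copy of the state is rotated by a random unitary and measured in the computational basis. The unitary may be a product of single-qubit gates, a global Clifford operation or, in later work, a shallow circuit \cite{Bertoni,Schuster}. Acharya, Saha and Sengupta \cite{ASS} dispensed with the random unitaries by measuring every qubit with a fixed informationally complete (IC) POVM. Such measurements have since been designed for superconducting qubits and carried out with trapped ions \cite{Fischer,Stricker}. Ref.~\cite{ASS} observed that different POVMs suit different states and observables, and asked which POVM one should choose.

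Is a POVM only a convenience, or can it do something that random unitaries cannot? The known results point to small gains. Nguyen {\it et al.} \cite{Nguyen} optimized the shadow norm over POVMs. They found sets of observables on which the tetrahedral POVM improves on random Pauli measurements, and also that the latter are optimal among equal-trace POVMs for the set of all single-qubit projectors. A shadow norm, however, describes one estimator, and other post-processing can do exponentially better \cite{Caprotti}. A gap between shadow norms is therefore not a gap between measurements. In the opposite direction, Kotowski and Oszmaniec \cite{KO} proved that a POVM saves at most a constant factor in worst-case variance over random projective measurements, if arbitrary unitaries on the whole system are free. That theorem leaves open the usual situation, in which the unitaries are local or shallow.

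In this work, we prove that in this situation the advantage of a POVM is exponential. The algorithm of Ref.~\cite{ASS}, unchanged, estimates a certain observable from $O(1)$ copies. Every ancilla-free protocol that splits into $m$ parts, in the sense of Sec.~\ref{sec:free}, needs a number of copies exponential in $m$, provided its circuits are not themselves exponentially large in $m$ (Theorem~\ref{thm:main}). The lower bound allows any estimator, adaptivity, and prior knowledge of the observable. Against single-qubit protocols, the states and the post-processing can be made computationally efficient (Theorem~\ref{thm:eff}). We then answer the question of which POVM to choose by a dichotomy (Theorem~\ref{thm:dich}). An inequality on a single site decides whether one measurement can replace another for all observables and all system sizes, and whenever it fails the loss is exponential.

Several earlier ideas enter the proofs. The hard states are wiretap codes \cite{Wyner,CK}, analyzed by soft covering \cite{HV}. Liu \cite{Liu} used random codes of product states to hide data from local measurements, in a setting where the data are recovered by an entangled measurement. The pair of opposite tetrahedra goes back to Davies \cite{Davies} and also appears in Ref.~\cite{Nguyen}. The order in Theorem~\ref{thm:dich} is the ``less noisy'' order of K\"orner and Marton \cite{KM}, in its $\chi^2$ form \cite{MP}. Fisher information has been used before to compare POVMs \cite{Zhu,HJN} and to characterize shadow tomography at high precision \cite{CGZ}. The estimator in the positive half of the dichotomy is that of Juditsky and Nemirovski \cite{JN}, which was brought to fidelity estimation in Ref.~\cite{Seshadri}. The main new ingredient is a dimension-free inequality (Lemma~\ref{lem:basis}): the marginals of an orthonormal basis on one qubit cannot cluster at the vertices of a tetrahedron, however entangled the basis is.

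\section{Generalized Measurements}

A POVM is a collection of positive semidefinite operators $M_a$ that sum to $\Id$. On the state $\rho$ it gives the outcome $a$ with probability $\tr(\rho M_a)$. It is IC if its elements span the space of operators, and minimal IC if they form a basis of that space. Throughout, $c$ and $C$ denote positive constants whose values may change from line to line.

\subsection{The tetrahedral POVM}

Let $\bs=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. Let $\bm s_a$, for $a\in[4]=\{1,2,3,4\}$, be the vectors $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$ divided by $\sqrt3$. We use three families of operators:
\begin{equation}
M_a=\tfrac14(\Id+\bm s_a\cdot\bs),\qquad
\hat\rho_a=\tfrac12(\Id+3\bm s_a\cdot\bs),\qquad
\tau_a=\tfrac12(\Id-\bm s_a\cdot\bs).
\end{equation}
The $M_a$ form the tetrahedral POVM, which can be implemented with one ancilla qubit and one two-qubit gate. The $\hat\rho_a$ are its classical shadows \cite{ASS}. The $\tau_a$ are the pure states at the vertices of the opposite tetrahedron. Since $\bm s_a\cdot\bm s_b=-1/3$ for $a\ne b$,
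\begin{equation}\label{eq:dual}
\tr(M_a\hat\rho_b)=\delta_{ab},\qquad \tr(M_a\tau_b)=\tfrac13(1-\delta_{ab}).
\end{equation}
For a word $a\in[4]^n$, the same symbols denote the tensor products over $n$ qubits. By Eq.~\eqref{eq:dual}, the shadow estimate of an observable $O=\sum_af(a)M_a$ from the outcome $a$ is $\tr(O\hat\rho_a)=f(a)$.

\subsection{Measurements without ancillas}\label{sec:free}

We compare this POVM with two kinds of projective measurement on $n$ qubits. A gate is an arbitrary unitary on at most two qubits.

A \textbf{circuit measurement} applies a circuit $U$ to the $n$ qubits and reads them all in the computational basis. It has \emph{width} $m$ if there are $m$ input qubits whose forward light cones are pairwise disjoint. A circuit of depth $D$ on a line has width at least $n/(2D+1)$.

An \textbf{adaptive block measurement} chooses a nonempty block of unmeasured qubits, applies a circuit to that block and reads it in the computational basis. It repeats this until every qubit has been read once. Each block and each circuit may depend on the earlier outcomes. The measurement has \emph{width} $m$ if it always takes at least $m$ steps. Adaptive single-qubit projective measurements have width $n$.

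An \emph{ancilla-free protocol of width $m$ and size $G$}, where $G\ge n$, measures each copy in one of these two ways, with width $m$ and at most $G$ gates. The measurement may be random. It may depend on the outcomes from earlier copies and on the observable to be estimated.

\subsection{Fisher information of a POVM}

For the general comparison we allow sites of any fixed dimension $d$, and POVMs with a continuum of outcomes. We label an outcome by its POVM element, normalized to unit trace. A single-site POVM is then a probability measure $\mu$ on density matrices $\omega$ with mean $\Id/d$, and the outcome $\omega$ occurs with probability $d\tr(\omega\rho)\,\mu(\mathrm d\omega)$. Choosing a POVM at random corresponds to a mixture of these measures. We call $\mu$ rank-one if it is supported on pure states. For positive definite $S$ and Hermitian $X$, put
\begin{equation}
F_\mu(S,X)=d\int\frac{(\tr\omega X)^2}{\tr\omega S}\,\mu(\mathrm d\omega).
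\end{equation}
When $S$ is a state and $X$ is traceless, this is the Fisher information at $S$ in the direction $X$. We write $\nu\succeq\mu$ if $F_\nu(S,X)\ge F_\mu(S,X)$ for all $S$ and $X$. It is enough to test states $S$ and traceless $X$, because $F_\mu$ is homogeneous in $S$ and
\begin{equation}\label{eq:shift}
F_\mu(S,X+zS)=F_\mu(S,X)+2z\tr X+z^2\tr S\qquad(z\in\mathbb R).
\end{equation}

\section{Classical Shadows with POVM\lowercase{s}}

\subsection{The algorithm and the guarantee of performance}

The tetrahedral outcome $a$ rules out the state $\tau_a$. Fix words $x^1,\dots,x^J\in[4]^n$, and let $\mathcal A$ be the set of outcomes that fail to rule out at least one of them:
\begin{equation}
\mathcal A=\{a\in[4]^n:\ \text{there is a $j$ with $a_i\ne x^j_i$ for all $i$}\}.
\end{equation}
Our state and observable are
\begin{equation}\label{eq:hard}
\rho_\star=\frac1J\sum_{j=1}^J\tau_{x^j},\qquad O=\sum_{a\in\mathcal A}M_a,\qquad J=\Big\lfloor\tfrac1{10}\big(\tfrac43\big)^n\Big\rfloor .
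\end{equation}
The state is separable and $0\le O\le\Id$. For this observable the procedure of Ref.~\cite{ASS} takes the following form.

\begin{algorithm}[H]
\KwIn{$N$ copies of an $n$-qubit state $\rho$}
\For{$t=1,\dots,N$}{
Measure each qubit of copy $t$ with the tetrahedral POVM, obtaining $a\in[4]^n$\;
Set $\hat o_t=\tr(O\hat\rho_a)$, which is $1$ if $a\in\mathcal A$ and $0$ otherwise\;
}
\KwOut{$\bar o=\frac1N\sum_t\hat o_t$}
\caption{Predicting $O$ from tetrahedral shadows}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that, for all large $n$, the words $x^j$ can be chosen with the following properties.
\begin{enumerate}
\item[(a)] We have $\tr(O\rho_\star)=1$ and $\tr(O\,\Id/2^n)\le1/10$. For every state $\rho$, Algorithm~\ref{alg} with $N\ge\ln(2/\delta)/(2\epsilon^2)$ predicts $\tr(O\rho)$ within $\epsilon$, with failure probability at most $\delta$.
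\item[(b)] For all $m$ and $G$, an ancilla-free protocol of width $m$ and size $G$ that distinguishes $\rho_\star$ from $\Id/2^n$ with success probability $2/3$ uses
\begin{equation}
N\ge c\,G^{-2/3}e^{m/300}
\end{equation}
copies. The same bound therefore holds for predicting $\tr(O\rho)$ within $0.4$.
\item[(c)] For every partition of the qubits into $m$ blocks, random projective measurements of the blocks predict $\tr(O\rho)$ within $\epsilon$ from $O(99^{2m}\epsilon^{-2}\ln(2/\delta))$ copies.
\end{enumerate}
\end{theorem}

Thus a single tetrahedral snapshot tells $\rho_\star$ from the maximally mixed state, while projective measurements of large width see almost perfectly random bits. The same $\rho_\star$ defeats all of them at once. Part (c) follows from Ref.~\cite{KO} and shows that the exponential dependence on $m$ is the right one.

\begin{corollary}\label{cor:main}
The number of copies needed to predict $\tr(O\rho)$ within $0.4$ is
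\begin{enumerate}
\item[(i)] $2^{\Theta(n)}$ with adaptive single-qubit projective measurements;
\item[(ii)] $2^{\Theta(n/k)}$ with adaptive measurements in arbitrary bases on blocks of at most $k$ qubits, for $k\le c\sqrt n$;
\item[(iii)] at least $2^{\Omega(n/D)}/\mathrm{poly}(n)$ with ancilla-free circuits of depth $D\le n$ on a line;
\item[(iv)] $2^{\Omega(n)}$ with uniformly random global Clifford measurements.
\end{enumerate}
\end{corollary}

By (iii), replacing the one layer of gates that implements the POVM by a unitary circuit on a line requires depth $\Omega(n/\log n)$, even if polynomially many copies are allowed.

The reason for the gap is as follows. An outcome of a projective measurement is a pure state $e$, and it reweights the words $x$ by the likelihood $\tr(e\tau_x)$. Products of tetrahedral vectors concentrate this likelihood as much as is possible, namely on a fraction $(3/4)^n$ of the words. Our list is just short enough for this to be noticed. Any outcome that concentrates it exponentially less averages over many words of the list and reveals nothing. It remains to show that a typical vector of an orthonormal basis loses a constant factor for each unit of width. The details are in Secs.~\ref{app:phi}--\ref{app:main}.

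\subsection{Efficient preparation and prediction}

The list in Eq.~\eqref{eq:hard} is exponentially long. Against single-qubit protocols, we can use it at constant size and combine it with an error-correcting code.

\begin{theorem}\label{thm:eff}
For infinitely many $n$ there are $n$-qubit states $\rho_0,\rho_1$ and a function $f:[4]^n\to\{0,1\}$ with the following properties. Each $\rho_b$ is a mixture of product states that can be sampled by a polynomial-size classical circuit, and $f$ has a polynomial-size circuit. One tetrahedral outcome $a$ from $\rho_b$ satisfies $f(a)=b$ with probability $1-2^{-\Omega(n)}$. Adaptive single-qubit projective measurements need $2^{\Omega(n)}$ copies to distinguish $\rho_0$ from $\rho_1$.
\end{theorem}

The proof is in Sec.~\ref{app:eff}.

\subsection{Dependence on the POVM}

Let $\mathcal N$ be a weakly closed family of single-site POVMs. Examples are a single POVM and the family of all orthonormal bases, which describes local random unitaries. A \emph{shadow protocol over $\mathcal N$} measures each site of each copy once, with a POVM from $\mathcal N$. The copies are measured one after another. The order of the sites and the POVMs may be random and may depend on all earlier outcomes. As usual for classical shadows, the observable is supplied after the measurements. The estimator is arbitrary.

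\begin{theorem}\label{thm:dich}
Let $\mu$ be a single-site POVM and $\mathcal N$ a family as above.
\begin{enumerate}
\item[(A)] Suppose that some mixture $\nu$ of POVMs in $\mathcal N$ satisfies $\nu\succeq\mu$. Let $O$ be any observable on any number $n$ of sites, and let $\mathcal K$ be any compact convex set of states. Assume that some estimator predicts $\tr(O\rho)$ within $\epsilon$ with probability $2/3$, for all $\rho\in\mathcal K$, from $N$ outcomes of $\mu^{\otimes n}$. Then, for every $\epsilon'>\epsilon$, the sample mean of a suitable function of
\begin{equation}
N'=\lceil40N\ln(2/\delta)\rceil
\end{equation}
outcomes of $\nu^{\otimes n}$ predicts it within $\epsilon'$ with probability $1-\delta$, for all $\rho\in\mathcal K$.
\item[(B)] Suppose that there is no such mixture. Then there is $c>0$ such that, for all large $n$, there is a family of observables $0\le O\le\Id$ on $n$ sites with two properties. Each of them has an unbiased $\{0,1\}$-valued estimator from one outcome of $\mu^{\otimes n}$. Every shadow protocol over $\mathcal N$ with at most $e^{cn}$ copies fails, for some observable in the family and some state, to predict $\tr(O\rho)$ within $1/4$ with probability $2/3$.
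\end{enumerate}
\end{theorem}

In case (B) we say that $\mu$ has an \emph{exponential advantage} over $\mathcal N$. The theorem leaves no room for a worst-case advantage that is polynomial in $n$. In case (A), replacing $\delta$ by $\delta/L$ lets the same data predict $L$ observables, and no median of means is needed. If $\mathcal N$ consists of one POVM, there is no measurement to choose, and (B) gives a single hard observable. The proofs are in Secs.~\ref{app:A} and \ref{app:B}.

\section{Examples}

The criterion $\nu\succeq\mu$ involves only one site, and it can often be checked by hand. The two corollaries below are proved in Sec.~\ref{app:ex}.

\subsection{Rank-one POVMs}

\begin{corollary}\label{cor:rank}
In any dimension $d\ge2$, a rank-one POVM has an exponential advantage over every POVM different from it. It has an exponential advantage over local random unitaries unless it is itself a mixture of orthonormal bases. In particular, every minimal IC rank-one POVM has such an advantage.
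\end{corollary}

So no POVM is best, even up to subexponential factors. Consider the three POVMs studied in Ref.~\cite{ASS}. The tetrahedral POVM and Pauli-6, the random Pauli measurement, are each exponentially better than the other on some observable. Pauli-4 is obtained from Pauli-6 by merging three outcomes, so it falls under case (A). Its better performance on the all-down state in Ref.~\cite{ASS} comes from its estimator, which can also be applied to Pauli-6 data.

\subsection{Noisy shadows}

Depolarizing noise turns the tetrahedral POVM into $M_a^{(t)}=\frac14(\Id+t\,\bm s_a\cdot\bs)$, where $t\in[0,1]$ is the visibility.

\begin{corollary}\label{cor:noise}
The POVM $M^{(t)}$ has an exponential advantage over local random unitaries if and only if $t>\sqrt3/2$. For $t\le\sqrt3/2$ it is matched, in the sense of (A), by measuring each qubit along a uniformly random one of the four axes $\bm s_a$.
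\end{corollary}

In the convention $t=1-4p/3$ of Ref.~\cite{ASS}, the threshold is $p\approx0.10$. The POVM $M^{(t)}$ can be simulated by projective measurements and classical processing only for $t\le\sqrt{2/3}$ \cite{OGWA,Hirsch}. For $\sqrt{2/3}<t\le\sqrt3/2$ it cannot be simulated, and yet it offers no more than a constant advantage for any observable on any number of qubits.

\section{Discussions}

We have shown that a fixed POVM on each qubit cannot be traded for local or shallow random unitaries without an exponential cost in copies. The resource responsible is a fresh ancilla for each qubit. An ancilla that is reset and reused serves equally well, which is why our model does not allow gates on a qubit that has already been read. We have also reduced the comparison of local measurements, over all observables and system sizes, to an inequality between Fisher informations on one site.

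The separations are asymptotic, and we have not optimized the constant $1/300$. The hard observables come from codes and act on all qubits. It would be interesting to find a similar gap for an order parameter of a many-body system. The lower bound in Theorem~\ref{thm:dich}(B), and hence in Corollaries~\ref{cor:rank} and \ref{cor:noise}, assumes that the measurements are chosen without knowledge of the observable, whereas Theorems~\ref{thm:main} and \ref{thm:eff} do not. We do not know the noise threshold when the observable is known in advance. Finally, Theorem~\ref{thm:main} says nothing about general ancilla-free circuits of polynomial size, whose width may be one. Whether these can imitate the tetrahedral POVM with polynomial overhead remains open.

\appendix

\section{Appendix}

\subsection{Concentration of the likelihood}\label{app:phi}

For a density matrix $e$ on $n$ qubits, define
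\begin{equation}
L_e(x)=2^n\tr(e\tau_x),\qquad \Phi(e)=\big(\tfrac34\big)^{n/2}\,\E_x\,L_e(x)^{3/2},
\end{equation}
where $x$ is uniform in $[4]^n$. In these formulas $n$ always means the number of qubits of $e$. The average of $\tau_x$ is $\Id/2^n$, so $\E_xL_e=1$. Clearly $\Phi(e\otimes e')=\Phi(e)\Phi(e')$.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(i)] $(3/4)^{n/2}\le\Phi(e)\le1$.
\item[(ii)] $\Phi(e)\le\Phi(e_R)$, where $e_R$ is the reduced state on any set $R$ of qubits.
\item[(iii)] For a qubit with Bloch vector $\bm r$, put $\beta=1-|\bm r|^2$ and $h(\bm r)=3\sqrt3\,r_1r_2r_3$. Then
\begin{equation}\label{eq:qubit}
\Phi(e)\le1-\tfrac1{80}\big(1-h(\bm r)+\tfrac{19}2\beta\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lower bound is Jensen's inequality. The constant $1$ and the three coordinates of $\sqrt3\,\bm s_x$ are orthonormal functions on $[4]$. Expanding $e$ in Pauli strings $P$ of weight $|P|$ therefore gives
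\begin{equation}
\E_xL_e^2=\sum_P3^{-|P|}(\tr eP)^2=\E_R\big[2^{|R|}\tr e_R^2\big]\le\big(\tfrac43\big)^n ,
\end{equation}
where $R$ contains each qubit independently with probability $1/3$. By Cauchy--Schwarz, $\E L_e^{3/2}\le(\E L_e\,\E L_e^2)^{1/2}\le(4/3)^{n/2}$.

(ii) Fix the letters $x_R$. The operator $2^{|R|}\tr_R[e(\tau_{x_R}\otimes\Id)]$ is positive semidefinite with trace $L_{e_R}(x_R)$. It thus equals $L_{e_R}(x_R)e'$ for a state $e'$ on the other qubits, and $L_e(x)=L_{e_R}(x_R)L_{e'}(x_{R^c})$. Average over $x_{R^c}$ using $\Phi(e')\le1$, and then over $x_R$.

(iii) Let $z=L_e(x)=1-\bm s_x\cdot\bm r$ and $w=3z/4\in[0,3/2]$, so that $\Phi(e)=\E z\sqrt w$. The moments of $z$ are
\begin{equation}
\E z=1,\qquad\E z^2=1+\tfrac13|\bm r|^2,\qquad\E z^3=1+|\bm r|^2-\tfrac29h(\bm r).
\end{equation}
Since $(1+\sqrt w)^2\le5$,
\begin{equation}
\sqrt w=\frac{1+w}2-\frac{(1-w)^2}{2(1+\sqrt w)^2}\le\frac{1+w}2-\frac{(1-w)^2}{10}.
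\end{equation}
The moments give $\E z(1+w)/2=1-\beta/8$ and $\E z(1-w)^2=(2-\beta-2h)/16$. Substituting proves Eq.~\eqref{eq:qubit}.
\end{proof}

\subsection{Orthonormal bases}\label{app:basis}

The cubic $h$ equals $1$ at the vertices of the tetrahedron, and it is odd. The next lemma shows that an orthonormal basis whose marginals are nearly pure must be nearly symmetric under $\bm r\mapsto-\bm r$, so that $h$ nearly averages to zero.

\begin{lemma}\label{lem:basis}
Let $\{\ket{e_b}\}$ be an orthonormal basis of $\mathbb C^2\otimes\mathcal H$, where $\mathcal H$ has any finite dimension. The average over $b$ of $\Phi$, evaluated on the reduced state of $\ket{e_b}$ on $\mathbb C^2$, is at most $e^{-1/200}$.
\end{lemma}

\begin{proof}
Let $\bs$ act on the first factor and put $\sigma_0=\Id$. Write $\bm r_b=\bra{e_b}\bs\ket{e_b}$ and $\beta_b=1-|\bm r_b|^2$. For $b\ne b'$ define
\begin{equation}
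\bm v_{bb'}=\bra{e_b}\bs\ket{e_{b'}}\in\mathbb C^3,\qquad\bm u_{bb'}=\bm r_b+\bm r_{b'}\in\mathbb R^3 .
\end{equation}
Then $|\bm v_{bb'}|=|\bm v_{b'b}|$, and completeness of the basis gives
\begin{equation}\label{eq:row}
\sum_{b':\,b'\ne b}|\bm v_{bb'}|^2=3-|\bm r_b|^2=2+\beta_b .
\end{equation}
The vector $\ket{g_b}=(\Id-\bm r_b\cdot\bs)\ket{e_b}$ has squared norm $\beta_b$. Fix $b\ne b'$ and drop the indices on $\bm u$ and $\bm v$. Orthogonality and the identities $(\bm r\cdot\bs)\bs=\bm r-i\bm r\times\bs$ and $\bs(\bm r\cdot\bs)=\bm r+i\bm r\times\bs$ give
\begin{equation}
\langle g_b|e_{b'}\rangle+\langle e_b|g_{b'}\rangle=-\bm u\cdot\bm v,\qquad
\bra{g_b}\bs\ket{e_{b'}}-\bra{e_b}\bs\ket{g_{b'}}=i\,\bm u\times\bm v .
\end{equation}
As $\bm u$ is real, $|\bm u|^2|\bm v|^2=|\bm u\cdot\bm v|^2+|\bm u\times\bm v|^2$. Hence
\begin{equation}
|\bm u|^2|\bm v|^2\le2\sum_{j=0}^3\Big(|\bra{g_b}\sigma_j\ket{e_{b'}}|^2+|\bra{e_b}\sigma_j\ket{g_{b'}}|^2\Big).
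\end{equation}
Summing over ordered pairs and using completeness again,
\begin{equation}\label{eq:antipodal}
\sum_{b\ne b'}|\bm u_{bb'}|^2|\bm v_{bb'}|^2\le16\sum_b\beta_b .
\end{equation}

On the unit ball, $h$ is odd, $|h|\le1$ and $|\nabla h|\le3$. So $h(\bm r_b)+h(\bm r_{b'})\le3|\bm u_{bb'}|$. By Eqs.~\eqref{eq:row} and \eqref{eq:antipodal} and Cauchy--Schwarz,
\begin{equation}
\sum_b(2+\beta_b)h(\bm r_b)=\frac12\sum_{b\ne b'}|\bm v_{bb'}|^2\big(h(\bm r_b)+h(\bm r_{b'})\big)
\le6\Big(\sum_b(2+\beta_b)\Big)^{1/2}\Big(\sum_b\beta_b\Big)^{1/2}.
\end{equation}
Writing $\bar h$ and $\bar\beta$ for averages over $b$, we obtain $\bar h\le\bar\beta/2+3[\bar\beta(2+\bar\beta)]^{1/2}$.

It remains to bound $\gamma=1-\bar h+\frac{19}2\bar\beta$ from below. If $\bar\beta\ge1/20$, then $\gamma\ge0.475$ because $\bar h\le1$. Otherwise put $y=3\bar\beta^{1/2}$. Then $\gamma\ge1-\sqrt{2.05}\,y+y^2\ge1-2.05/4>0.475$. By Eq.~\eqref{eq:qubit}, the average of $\Phi$ is at most $1-0.475/80<e^{-1/200}$.
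\end{proof}

Both kinds of measurement in Sec.~\ref{sec:free} have $2^n$ outcomes, whose POVM elements $e_b$ are the projectors onto an orthonormal basis. On the maximally mixed state, $b$ is uniform.

\begin{lemma}\label{lem:width}
For a measurement of width $m$, we have $\E_b\,\Phi(e_b)\le e^{-m/200}$ for uniform $b$.
\end{lemma}

\begin{proof}
For an adaptive block measurement, $e_b$ is a product over the blocks, and so is $\Phi(e_b)$. Given the earlier steps, the outcome on the next block is uniform over an orthonormal basis. By Lemmas~\ref{lem:phi}(ii) and \ref{lem:basis}, the next factor has conditional mean at most $e^{-1/200}$. There are at least $m$ factors, and each is at most $1$.

For a circuit measurement, $e_b=U^\dagger\ket b\bra bU$. Let $R$ be a set of $m$ input qubits with disjoint light cones. If $A_i$ acts on qubit $i\in R$, then $UA_iU^\dagger$ is supported in the light cone of $i$. Therefore
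\begin{equation}
\tr\Big(e_b\prod_{i\in R}A_i\Big)=\prod_{i\in R}\bra bUA_iU^\dagger\ket b .
\end{equation}
So the reduced state of $e_b$ on $R$ is the product of its single-qubit marginals. These depend on disjoint sets of bits of $b$, and are thus independent. Lemma~\ref{lem:phi}(ii) bounds $\Phi(e_b)$ by the product of their $\Phi$ values, and Lemma~\ref{lem:basis} bounds the mean of each factor.
\end{proof}

\subsection{Sample complexity}\label{app:main}

\begin{lemma}\label{lem:code}
There is a universal constant $C$ such that, for all large $n$, the words in Eq.~\eqref{eq:hard} can be chosen with the following property. For every integer $G\ge n$ and every pure state $e$ prepared from $\ket{0}^{\otimes n}$ by at most $2G$ gates,
\begin{equation}\label{eq:point}
2^n\tr(e\rho_\star)\ge1-C\,\big(G\,\Phi(e)\big)^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. Then $2^n\tr(e\rho_\star)$ is the mean of $J$ independent copies of $L_e$. Fix $e$ and let $A=\E L_e^{3/2}$. For $y\ge0$ we have $\exp(-y)\le1-y+y^{3/2}$, so $\E\exp(-\lambda L_e)\le\exp(-\lambda+\lambda^{3/2}A)$ for $\lambda\ge0$. Markov's inequality with $\sqrt\lambda=2s/(3A)$ gives
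\begin{equation}\label{eq:tail}
\Pr\big[2^n\tr(e\rho_\star)\le1-s\big]\le\exp\Big(-\frac{4Js^3}{27A^2}\Big)\le\exp\Big(-\frac{s^3}{135\,\Phi(e)^2}\Big).
\end{equation}
The last step uses $A^2=(4/3)^n\Phi(e)^2$ and $J\ge(4/3)^n/20$.

The two-qubit unitaries have an $\eta$-net in operator norm with at most $(3/\eta)^{32}$ elements. Take $\eta=8^{-n}/(2G)$. The circuits of $2G$ gates from this net prepare a set $\mathcal S_G$ of at most $[n^2(3/\eta)^{32}]^{2G}\le\exp(C_1G^2)$ states, where $C_1$ is universal. Apply Eq.~\eqref{eq:tail} to each $e\in\mathcal S_G$ with $s^3=135(C_1+1)G^2\Phi(e)^2$. The total failure probability, over all $G\ge n$, is at most $\sum_{G\ge n}\exp(-G^2)<1$. So some choice of words satisfies Eq.~\eqref{eq:point} on every $\mathcal S_G$.

Any state $e$ as in the statement is within vector distance $8^{-n}$ of some $e'\in\mathcal S_G$. Then $|L_e-L_{e'}|\le2\cdot4^{-n}$ everywhere. We have $\Phi(e)^{2/3}=(3/4)^{n/3}\|L_e\|_{3/2}$ and $\|L_e\|_{3/2}\ge1$. It follows that $\Phi(e')^{2/3}\le2\Phi(e)^{2/3}$ and $4^{-n}\le\Phi(e)^{2/3}$. So Eq.~\eqref{eq:point} passes from $e'$ to $e$ with a larger $C$.
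\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the words from Lemma~\ref{lem:code}.

(a) By Eq.~\eqref{eq:dual}, every outcome on $\tau_{x^j}$ lies in $\mathcal A$, so $\tr(O\rho_\star)=1$. On the maximally mixed state the outcome is uniform, so $\tr(O)/2^n=|\mathcal A|/4^n\le J(3/4)^n\le1/10$. The estimates $\hat o_t$ are unbiased and lie in $\{0,1\}$, and Hoeffding's inequality applies.

(b) Fix a measurement of width $m$ with at most $G$ gates. Each $e_b$ is prepared by at most $G+n\le2G$ gates. By Lemma~\ref{lem:code}, Jensen's inequality and Lemma~\ref{lem:width}, the total variation distance between the outcomes on $\rho_\star$ and on $\Id/2^n$ is
\begin{equation}\label{eq:tv}
\E_b\big(1-2^n\tr(e_b\rho_\star)\big)_+\le C\,G^{2/3}\big(\E_b\Phi(e_b)\big)^{2/3}\le C\,G^{2/3}e^{-m/300}.
\end{equation}
Couple two runs of the protocol, one on each state, with the same random choices. While their histories agree they apply the same measurement, and each copy makes them disagree with probability at most the bound in Eq.~\eqref{eq:tv}. Success probability $2/3$ requires total variation distance at least $1/3$ between the runs. This gives the bound on $N$.

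(c) We use Result 2 of Ref.~\cite{KO}: for every POVM $\{E_a\}$ in any dimension $d$, the POVM with elements $0.02\,E_a+0.98\tr(E_a)\Id/d$ can be realized by random projective measurements and classical post-processing. Apply it to the product tetrahedral POVM on block $j$, which has $k_j$ qubits. The resulting elements $M'_{a_j}$ satisfy $M_{a_j}=50M'_{a_j}-49\cdot4^{-k_j}\Id$. Given the block outcomes $a_1,\dots,a_m$, the quantity
\begin{equation}
\sum_{a'\in\mathcal A}\ \prod_{j=1}^m\big(50\,\delta_{a'_ja_j}-49\cdot4^{-k_j}\big)
\end{equation}
is thus an unbiased estimate of $\tr(O\rho)$. Its absolute value is at most $99^m$. Hoeffding's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), take $m=G=n$. For (ii), any unitary on $k$ qubits is a product of $O(k^24^k)$ gates \cite{NC}. So $m\ge n/k$ and $G=O(nk^24^k)$, and $\ln G$ is a small multiple of $n/k$ when $k\le c\sqrt n$ with $c$ small. The upper bounds in (i) and (ii) are part (c) of the theorem. For (iii), take $m\ge n/(2D+1)$ and $G=nD$. For (iv), $G=O(n^2)$ and $e_b$ is a uniformly random stabilizer state. These states form a 2-design, so $\E L_{e_b}^2\le2$ and $\E\Phi(e_b)\le\sqrt2\,(3/4)^{n/2}$. Use the first inequality in Eq.~\eqref{eq:tv}, averaged over the Clifford operation.
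\end{proof}

\subsection{The efficient construction}\label{app:eff}

For Hermitian $X$, let $\|X\|_{\mathrm P}$ be the supremum of $\sum_b|\tr(e_bX)|$ over adaptive single-qubit projective measurements. It obeys the triangle inequality and equals $1$ on states. It is also submultiplicative:
\begin{equation}\label{eq:mult}
\|X\otimes Y\|_{\mathrm P}\le\|X\|_{\mathrm P}\|Y\|_{\mathrm P}.
\end{equation}
To see this, use induction on the total number of qubits. Suppose that the first qubit measured belongs to $X$, and that its two outcomes leave the operators $X_\pm$ on the remaining qubits of $X$. The value of the measurement is at most $\sum_\pm\|X_\pm\otimes Y\|_{\mathrm P}\le\sum_\pm\|X_\pm\|_{\mathrm P}\|Y\|_{\mathrm P}$. Finally, $\sum_\pm\|X_\pm\|_{\mathrm P}\le\|X\|_{\mathrm P}$ by definition.

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
There are a constant $R>0$ and binary linear codes $\mathcal C$ of arbitrarily large length $\ell$ and rate at least $R$ that can be decoded in polynomial time from $\ell/8$ errors \cite{Forney}. Choose $\kappa\in(0,1/2)$ with binary entropy less than $R$. A uniformly random coset of $\mathcal C^\perp$ contains a given vector with probability at most $2^{-R\ell}$. By a union bound, there is a vector $u$ such that every vector in $u+\mathcal C^\perp$ has weight greater than $\kappa\ell$. In particular, $z\mapsto u\cdot z$ is not constant on $\mathcal C$.

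Fix $\eta>0$ with $\eta^\kappa\le1/4$. Let $\xi_0=\Id/2^{n_0}$ and $\xi_1=\rho_\star$ be the states of Theorem~\ref{thm:main} on $n_0$ qubits. By Eq.~\eqref{eq:tv}, we can choose the constant $n_0$ so that $\Delta=(\xi_0-\xi_1)/2$ satisfies $\|\Delta\|_{\mathrm P}\le\eta$. Put $n=n_0\ell$, and let $\rho_b$ be the average of $\xi_{z_1}\otimes\dots\otimes\xi_{z_\ell}$ over $z\in\mathcal C$ with $u\cdot z=b$.

The test $a\in\mathcal A$ reads each $z_j$ with error probability at most $1/10$, independently given $z$. Except with probability $2^{-\Omega(\ell)}$ there are at most $\ell/8$ errors. Let $f$ decode these bits and output $u\cdot z$.

For the lower bound, write $\xi_z=\bar\xi+(-1)^z\Delta$ with $\bar\xi=(\xi_0+\xi_1)/2$. For $y\in\{0,1\}^\ell$, let $X_y$ be the tensor product with $\Delta$ on the support of $y$ and $\bar\xi$ elsewhere. Averaging characters over $\mathcal C$ gives $\rho_0-\rho_1=2\sum_{y\in u+\mathcal C^\perp}X_y$. By Eq.~\eqref{eq:mult},
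\begin{equation}
\tfrac12\|\rho_0-\rho_1\|_{\mathrm P}\le2^\ell\eta^{\kappa\ell}\le2^{-\ell}.
\end{equation}
The coupling used for Theorem~\ref{thm:main}(b) now shows that $2^\ell/3$ copies are needed.
\end{proof}

\subsection{When one POVM can replace another}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(A)]
Define $F$ for product POVMs on $n$ sites by the same formula as for one site. Fixing the outcomes on all sites but one turns $S>0$ and $X$ into single-site operators $S'>0$ and $X'$. So replacing $\mu$ by $\nu$ on that site cannot decrease $F$. Repeating this on each site gives $F_{\nu^{\otimes n}}\ge F_{\mu^{\otimes n}}$.

Take $X=\rho-\rho'$ and $S=\rho+\rho'+z\Id$, and let $z$ decrease to $0$. By monotone convergence, the quantity $\int(p-p')^2/(p+p')$ is at least as large for $\nu^{\otimes n}$ as for $\mu^{\otimes n}$, where $p$ and $p'$ are the outcome densities of $\rho$ and $\rho'$. This quantity lies between $2H$ and $4H$, where $H=1-\int\sqrt{pp'}$. Hence $H_\nu\ge H_\mu/2$ for all pairs of states.

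Let $\rho,\rho'\in\mathcal K$ satisfy $\tr O(\rho-\rho')>2\epsilon$. The given estimator distinguishes them, so the laws of $N$ outcomes of $\mu^{\otimes n}$ are at total variation distance at least $1/3$. This forces $(1-H_\mu)^{2N}\le8/9$, and so $H_\mu\ge1/(18N)$. Therefore
\begin{equation}\label{eq:far}
\tr O(\rho-\rho')>2\epsilon\quad\Longrightarrow\quad(1-H_\nu)^{N'}\le e^{-N'/(36N)}<\delta/2 .
\end{equation}

We now follow Ref.~\cite{JN}. For $\lambda>0$ and a bounded measurable function $\varphi$ of the outcome of $\nu^{\otimes n}$, put
\begin{align}
A_+(\rho)&=\tr(O\rho)+\lambda N'\ln\E_\rho e^{-\varphi/\lambda}+\lambda\ln(2/\delta),\\
A_-(\rho')&=-\tr(O\rho')+\lambda N'\ln\E_{\rho'}e^{\varphi/\lambda}+\lambda\ln(2/\delta).
\end{align}
The sum $\Psi=A_+(\rho)+A_-(\rho')$ is convex in $(\varphi,\lambda)$. It is continuous and concave in $(\rho,\rho')$. Taking $\varphi/\lambda$ to be a truncation of $\frac12\ln(p/p')$ shows that
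\begin{equation}
\inf_\varphi\Psi\le\tr O(\rho-\rho')+2\lambda\ln\big[2(1-H_\nu)^{N'}/\delta\big].
\end{equation}
If $\tr O(\rho-\rho')>2\epsilon$, the right side tends to $-\infty$ as $\lambda\to\infty$, by Eq.~\eqref{eq:far}. Otherwise let $\lambda\to0$. In both cases $\inf_{\varphi,\lambda}\Psi\le2\epsilon$. Since $\mathcal K\times\mathcal K$ is compact and convex, the minimax theorem \cite{Fan} gives one pair $(\varphi,\lambda)$ for which the maxima $a_\pm=\max_{\mathcal K}A_\pm$ satisfy $a_++a_-\le2\epsilon'$.

Let $Z$ be the sum of $\varphi$ over $N'$ outcomes from $\rho\in\mathcal K$. Markov's inequality for $e^{Z/\lambda}$ and $e^{-Z/\lambda}$ gives
\begin{equation}
\Pr[Z>\tr(O\rho)+a_-]\le\delta/2,\qquad\Pr[Z<\tr(O\rho)-a_+]\le\delta/2 .
\end{equation}
So the sample mean of $N'\varphi+(a_+-a_-)/2$ is within $\epsilon'$ of $\tr(O\rho)$ with probability at least $1-\delta$.
\end{proof}

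\subsection{When it cannot}\label{app:B}

\begin{proof}[Proof of Theorem~\ref{thm:dich}(B)]
Constants in this proof depend on $\mu$ and $\mathcal N$ only.

\emph{A single-site ensemble.} The mixtures of $\mathcal N$ form a compact convex set, on which $F_\nu(S,X)$ is continuous and affine in $\nu$. Each mixture has $F_\nu<F_\mu$ at some pair $(S,X)$. By compactness, finitely many pairs $(S_v,X_v)$ suffice for all mixtures. By Eq.~\eqref{eq:shift}, we may take $\tr S_v=1$ and $\tr X_v=0$. The vectors with entries $F_\mu(S_v,X_v)-F_\nu(S_v,X_v)$ form a compact convex set that misses the nonpositive orthant. A separating hyperplane gives a probability vector $\pi$ with
\begin{equation}\label{eq:sep}
\sum_v\pi_vF_\mu(S_v,X_v)>\max_{\nu\in\mathcal N}\sum_v\pi_vF_\nu(S_v,X_v).
\end{equation}
For a sign $u=\pm1$ and small $\theta>0$, consider the states and likelihood ratios
\begin{equation}
S_{v,u}=S_v+u\theta X_v,\qquad\Lambda(v,u,\omega)=\frac{\tr\omega S_{v,u}}{\tr\omega S_v}\in\big[\tfrac12,\tfrac32\big].
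\end{equation}
Let $I_\nu$ be the mean of $\ln\Lambda$ when $v\sim\pi$, $u$ is uniform, and $\omega$ is the outcome of $\nu$ on $S_{v,u}$. Taylor expansion gives $I_\nu=\frac12\theta^2\sum_v\pi_vF_\nu(S_v,X_v)+O(\theta^4)$, uniformly in $\nu$. By Eq.~\eqref{eq:sep}, we can fix $\theta$ and $g>0$ so that $0\le I_\nu\le I-5g$ for all $\nu\in\mathcal N$, where $I=I_\mu$. For words of length $n$, we let $S_v$, $S_{v,u}$ and $\Lambda$ denote the products over the sites. For all $v$ and $\omega$, the average of $\Lambda$ over $u$ is $1$.

\emph{The code.} Put $K=\lceil e^{gn}\rceil$ and $J=\lceil e^{(I-3g)n}\rceil$. The code consists of $K$ independent groups. Group $\alpha$ contains a word $v^\alpha\sim\pi^{\otimes n}$ and independent uniform sign words $u^{\alpha,b,j}$, for $b\in\{0,1\}$ and $j\le J$. Let $\rho_{\alpha,b}$ be the average of $S_{v^\alpha,u^{\alpha,b,j}}$ over $j$, and let $\rho_b$ be the average of $\rho_{\alpha,b}$ over $\alpha$. Let $O$ be the POVM element of $\mu^{\otimes n}$ for the event
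\begin{equation}\label{eq:event}
\Lambda(v^\alpha,u^{\alpha,1,j},\omega)\ge e^{(I-g)n}\quad\text{for some $\alpha$ and $j$}.
\end{equation}
The indicator of this event is an unbiased estimator of $\tr(O\rho)$ for every state. Our family consists of the observables $O$ from all codes.

Average over the code. On $\rho_1$, the word that was prepared satisfies Eq.~\eqref{eq:event} except with probability $e^{-cn}$, by Hoeffding's inequality. On $\rho_0$, the signs $u^{\alpha,1,j}$ are independent of $\omega$ and of the $v^\alpha$. By Markov's inequality, the event then has probability at most $KJe^{-(I-g)n}\le4e^{-gn}$. So, with probability $1-o(1)$ over the code,
\begin{equation}\label{eq:good}
\tr(O\rho_0)<\tfrac14,\qquad\tr(O\rho_1)>\tfrac34 .
\end{equation}

\emph{One copy.} Fix an adaptive measurement of one copy with POVMs from $\mathcal N$, chosen independently of group $\alpha$. We claim that its outcome laws on $\rho_{\alpha,b}$ and on $S_{v^\alpha}$ are at expected total variation distance at most $e^{-cn}$.

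The states $S_{v,u}$ and $S_v$ are products. Hence the law of the transcript on $S_{v,u}$ has density $\Lambda(v,u,\omega)$ with respect to its law on $S_v$, whatever the adaptive choices. Twice the expected distance is thus
\begin{equation}\label{eq:soft}
\E\,\Big|\frac1J\sum_{j=1}^J\Lambda(v,u^j,\omega)-1\Big|,
\end{equation}
with the transcript drawn from $S_v$. Split $\Lambda$ into its parts below and above $\Theta=e^{(I-4g)n}$. Given $v$ and $\omega$, the lower part has variance at most $\Theta$ over $u$. Its contribution to Eq.~\eqref{eq:soft} is at most $\sqrt{\Theta/J}\le e^{-gn/2}$.

The upper part contributes at most twice its mean. This mean is the probability that $\Lambda>\Theta$ when $v$ and $u$ are random and the transcript is drawn from $S_{v,u}$. In that experiment, the letters $(v_i,u_i)$ of the next site to be measured are independent of everything that came before. So each of the $n$ bounded increments of $\ln\Lambda$ has conditional mean at most $I-5g$. Azuma's inequality bounds the probability by $e^{-cn}$, which proves the claim.

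\emph{Many copies.} Run a shadow protocol over $\mathcal N$ on $N$ copies of $\rho_b$, and reveal the whole code afterwards. Copy $t$ is in the state $\rho_{\alpha_t,b}$, with independent uniform $\alpha_t$. These indices are distinct except with probability $N^2/K$. Condition on distinct values, and replace $\rho_{\alpha_t,b}$ by $S_{v^{\alpha_t}}$ for one $t$ at a time. In every intermediate experiment, the measurement on copy $t$ depends only on earlier copies and on private randomness. It is therefore independent of group $\alpha_t$. By the claim, each replacement changes the joint law of the code and the transcript by at most $e^{-cn}$. The final law does not depend on $b$.

The joint laws for $b=0$ and $b=1$ are thus at distance at most $N^2/K+2Ne^{-cn}$. This is $o(1)$ for $N\le e^{c'n}$ with $c'$ small, so a uniform $b$ can be guessed with probability at most $1/2+o(1)$. If the protocol predicted every observable in the family within $1/4$ with probability $2/3$, then by Eq.~\eqref{eq:good} comparing its prediction with $1/2$ would guess $b$ with probability $2/3-o(1)$. This is a contradiction.
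\end{proof}

\subsection{Computations for the examples}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
We show that $\nu\succeq\mu$ forces $\nu=\mu$ when $\mu$ is rank-one. The argument uses a trace identity of the Gill--Massar type \cite{GM}. Let $\{B_k\}$ be an orthonormal basis of Hermitian matrices and put $X_k=S^{1/2}B_kS^{1/2}$. Then
\begin{equation}
\sum_k(\tr\omega X_k)^2=\tr\big[(S^{1/2}\omega S^{1/2})^2\big]\le(\tr\omega S)^2,
\end{equation}
with equality for pure $\omega$. So $\sum_kF_\nu(S,X_k)\le\tr S=\sum_kF_\mu(S,X_k)$. Together with $\nu\succeq\mu$, this gives equality for each $k$. The basis is arbitrary, so $F_\nu=F_\mu$.

Expanding $F(\Id+zX,X)$ in powers of $z$ shows that all moments of $\tr\omega X$ of order at least two agree under $\mu$ and $\nu$, for every $X$. The means agree as well. Both measures have compact support, so $\nu=\mu$. The first two statements now follow from Theorem~\ref{thm:dich}(B).

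If $\mu$ is minimal IC, then $\Id$ has a unique expansion in the $d^2$ projectors that support $\mu$, and all the coefficients are positive. If $\mu$ were a mixture of orthonormal bases, one of these bases would give an expansion with only $d$ terms, which is impossible.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Write $S=\frac12(\Id+\bm r\cdot\bs)$ with $|\bm r|<1$, and $X=\frac12\bm y\cdot\bs$. For the noisy tetrahedral POVM, and for the projective measurement along a unit vector $\bm w$,
\begin{equation}
F_{t}=\frac14\sum_a\frac{t^2(\bm s_a\cdot\bm y)^2}{1+t\,\bm s_a\cdot\bm r},\qquad
F_{\bm w}=\frac{(\bm w\cdot\bm y)^2}{1-(\bm w\cdot\bm r)^2}.
\end{equation}
For $|z|<1$, the inequality $t^2/(1+tz)\le1/(1-z^2)$ is equivalent to $(tz+\frac12)^2+\frac34-t^2\ge0$. If $t\le\sqrt3/2$, we therefore have $F_t\le\frac14\sum_aF_{\bm s_a}$ term by term, and case (A) holds.

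For the converse, let $0<z<1$, and add the Fisher informations at the two pairs
\begin{equation}
\bm r=(0,0,\pm z),\qquad\bm y=(1,\mp1,0)/\sqrt2 .
\end{equation}
Every projective measurement gives $(1-w_3^2)/(1-z^2w_3^2)\le1$, and so every mixture gives at most $1$. The noisy tetrahedral POVM gives $2t^2/(3-\sqrt3\,tz)$. If $t>\sqrt3/2$, this exceeds $1$ for $z$ close to $1$, and case (B) holds.
\end{proof}

\end{document}
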